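\documentclass[a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label=(\arabic*),leftmargin=3.33em}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\AG}{\mathtt{AG}}
\newcommand{\AP}{\mathtt{AP}}
\newcommand{\ST}{\mathtt{ST}}
\newcommand{\AC}{\mathtt{AC}}
\newcommand{\ES}{\mathrm{ES}}
\newcommand{\XX}{\mathrm{X}}
\newcommand{\out}{\mathtt{out}}
\newcommand{\nei}{\mathtt{nei}}
\newcommand{\lab}{\mathtt{L}}
\newcommand{\ctl}{\mathtt{ctl}}
\newcommand{\AEF}{\mathtt{AE}}
\newcommand{\can}[1]{\langle #1\rangle}

\title{Control models for generalized coalition logics\\ and their representation by game trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

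\begin{document}
\maketitle
\setlength{\parskip}{0.5em}

\begin{abstract}
\noindent Chen and Ju showed that each of eight generalized coalition logics is determined by seven kinds of models. We study a further kind. In a control structure, every pair of outcome states is assigned the agents who control it, and the choices of an agent are the maximal sets containing no pair that she controls. Control is exclusive if no pair has two controllers.
For arbitrary sets of states and agents, we show that the exclusive, deterministic and independent control structures are exactly those induced by game trees with three properties: every stage is such a structure with at most two active agents, every chain of moments contains an outcome, and no infinite regress of moments involves infinitely many agents. The finite case amounts to Gurvich's $\Delta$-conjecture of 1978, recently proved by Liu and Tang.
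We also show that, for finitely many agents, each of the eight logics is determined by exclusive control models. Finally, once three agents may share control of a pair, independence and determinism forbid no finite pattern of exclusive, deterministic control.
\end{abstract}

\section{Introduction}

\subsection{Coalition logics and their kinds of models}

Coalition Logic \cite{Pau02} describes what groups of agents can ensure in one step of a game. Its models are serial and deterministic, and their agents are independent. Li and Ju \cite{LJ24a,LJ24b} made each of these assumptions optional and obtained eight logics. Chen and Ju \cite{CJ25} showed that each of the eight logics is determined by seven kinds of models. Representation theorems for the powers of coalitions in this setting were later given in \cite{CJA26a,CJA26b}.

The central notion of \cite{CJ25} is that of a \emph{single-coalition-first} model. Here a choice of an agent is a set of successor states, and a joint choice is the intersection of individual choices. Under independence and determinism, any selection of one choice per agent intersects in exactly one state.

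Two quite different situations meet this condition. In the first, the agents act simultaneously on separate components of the state. In the second, they take turns in a game, and a choice is the set of plays that follow a strategy. Since a model records no order of moves, it is natural to ask when the powers of the agents imply that there is one.

\subsection{Control over pairs of states and the $\Delta$-conjecture}

Say that an agent \emph{controls} a pair of states if none of her choices leaves both open. In both situations above, the choices of an agent can be recovered as the maximal sets containing no pair that she controls. The difference lies in the number of controllers. Two states that differ in several components have several controllers. Two plays of a turn-based game have exactly one, namely the agent who moves where they part.

Exclusive control of this sort is a coloring of the edges of a complete graph by agents. Gurvich used such colorings to characterize the normal forms of finite games with perfect information \cite{Gur82,Gur09}. In that literature, a finite coloring with $d$ independent agents is called a \emph{CIS $d$-graph}. Gurvich conjectured in 1978 that a CIS $d$-graph has no \emph{rainbow triangle}, that is, no three states whose three pairs belong to three different agents; see \cite{ABG18,GN23}. Liu and Tang \cite{LT26} recently proved this $\Delta$-conjecture. They also showed that the factors in the modular decomposition of a CIS $d$-graph are CIS and use at most two colors.

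Models of coalition logics need not be finite, and infinite sets of outcomes are the rule when choices are long-term strategies. In the infinite case, a decomposition need not have a first step or a next step. Independence of all its factors also ceases to imply independence of the whole.

\subsection{Our work}

We prove the following results, using the axiom of choice.

\begin{enumerate}
\item In an independent and deterministic control structure of any cardinality, a rainbow triangle forces two of its three agents to share control of some pair (Theorem~\ref{thm:rainbow}). In particular, the $\Delta$-conjecture holds for infinite graphs and infinitely many colors.

\item For arbitrary sets of states and agents, a control structure is exclusive, deterministic and independent if and only if it is induced by a \emph{bilateral}, \emph{complete} and \emph{regress-free} game tree (Theorem~\ref{thm:main}). This is our main theorem. Under these assumptions, what looks like one simultaneous move of many agents is a process in which at most two agents act at a time. Its time may be dense. Completeness and regress-freeness hold automatically in finite trees, and neither can be omitted in general.

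\item For finitely many agents, each of the eight coalition logics is determined by exclusive control models (Theorem~\ref{thm:logic}). These therefore form an eighth kind of equivalent models.

\item Every finite exclusive and deterministic control structure embeds into a finite independent and deterministic one in which every pair has at most three controllers (Theorem~\ref{thm:three}). The bound does not depend on the number of agents.
\end{enumerate}

For finite exclusive structures, (1) and (2) are known from \cite{LT26} and earlier work on substitution \cite{ABG18,Gur09}, and we claim nothing new in that case. Our proofs do not use these results. They rely on two cited theorems, stated below as Theorems~\ref{thm:CJ} and~\ref{thm:gallai}.

\paragraph{Structure of the paper}
\begin{itemize}
\item Section~\ref{sec:settings} recalls the eight logics and two kinds of their models.
\item Section~\ref{sec:control} defines control structures and control models.
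\item Section~\ref{sec:rainbow} proves the theorem on rainbow triangles and examines its limits.
\item Section~\ref{sec:trees} defines game trees and proves the representation theorem.
\item Section~\ref{sec:logic} shows that exclusive control models determine the eight logics.
\item Section~\ref{sec:conclusion} lists some open questions.
\end{itemize}

\section{General settings of the eight coalition logics}
\label{sec:settings}

This section follows \cite{CJ25}. Let $\AG$ be a nonempty set of agents. Its subsets are \emph{coalitions}. Whenever we speak of formulas or models, $\AG$ is finite. In Sections~\ref{sec:structures}, \ref{sec:rainbow} and~\ref{sec:trees}, it is arbitrary.

\subsection{Language}

Fix a countable set $\AP$ of atomic propositions. With $p\in\AP$ and $C\subseteq\AG$, the language $\Phi$ is given by
\[
\phi ::= \top \mid p \mid \neg\phi \mid (\phi\wedge\phi) \mid \can{C}\phi .
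\]
In all models below, a labeling function $\lab:\ST\to\mathcal P(\AP)$ interprets the atoms on a nonempty set $\ST$ of states, and the Boolean connectives have their usual meaning.

\subsection{Action semantics}

\begin{definition}[Grand-coalition-first action models]
A \emph{grand-coalition-first action model} is a tuple $(\ST,\AC,\out_\AG,\lab)$, where $\AC$ is a nonempty set of actions and $\out_\AG:\ST\times\AC^{\AG}\to\mathcal P(\ST)$. For a joint action $\sigma_C\in\AC^C$, put
\[
\out_C(s,\sigma_C)=\bigcup\{\out_\AG(s,\sigma)\mid \sigma\in\AC^\AG \text{ and } \sigma_C\subseteq\sigma\}.
\]
The joint action $\sigma_C$ is \emph{available} at $s$ if this set is nonempty. In that case the set is an \emph{actual power} of $C$ at $s$. We write $\AEF_C(s)$ for the set of these powers. The formula $\can{C}\phi$ is true at $s$ if $\phi$ is true throughout some member of $\AEF_C(s)$.

The model is:
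\begin{itemize}
\item \emph{serial} if every coalition has an available joint action at every state;
\item \emph{independent} if, at every state, the union of available joint actions of two disjoint coalitions is available;
\item \emph{deterministic} if all actual powers of $\AG$ are singletons.
\end{itemize}
\end{definition}

The letters $\mathtt S$, $\mathtt I$ and $\mathtt D$ name these properties, and $\ES=\{\epsilon,\mathtt S,\mathtt I,\mathtt D,\mathtt{SI},\mathtt{SD},\mathtt{ID},\mathtt{SID}\}$. For $\XX\in\ES$, an \emph{$\XX$-model} has at least the properties named in $\XX$. The eight logics are the sets of formulas valid in these eight classes. The next fact is immediate from the definition.

\begin{fact}\label{fact:action}
Let $s$ be a state of a grand-coalition-first action model such that $O=\out_\emptyset(s,\emptyset)$ is nonempty.
\begin{enumerate}
\item $\AEF_\emptyset(s)=\{O\}$, and $\bigcup\AEF_C(s)=O$ for every $C$.
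\item If $C\subseteq D$, every member of $\AEF_C(s)$ includes a member of $\AEF_D(s)$.
\item If the model is independent, a joint action is available at $s$ if and only if all its individual actions are.
\end{enumerate}
\end{fact}

\subsection{Neighborhood semantics}

\begin{definition}[Single-coalition-first neighborhood models]
A tuple $(\ST,\{\nei_C\mid C\subseteq\AG\},\lab)$ is a \emph{single-coalition-first neighborhood model} if every state $s$ has a set $V_s\subseteq\ST$ of successors such that:
\begin{itemize}
\item for every agent $a$, $\nei_a(s)$ is a family of nonempty sets with union $V_s$;
\item for every coalition $C$, $\nei_C(s)$ consists of the nonempty sets $V_s\cap\bigcap_{a\in C}Y_a$ with $Y_a\in\nei_a(s)$.
\end{itemize}
The formula $\can{C}\phi$ is true at $s$ if $\phi$ is true throughout some member of $\nei_C(s)$.

The model is \emph{serial} if no $\nei_C(s)$ is empty. It is \emph{independent} if every member of $\nei_C(s)$ meets every member of $\nei_D(s)$ whenever $C\cap D=\emptyset$. It is \emph{deterministic} if all members of every $\nei_\AG(s)$ are singletons. $\XX$-models are defined as before.
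\end{definition}

\begin{theorem}[Chen and Ju \cite{CJ25}]\label{thm:CJ}
Let $\XX\in\ES$. For every single-coalition-first neighborhood $\XX$-model, there is a grand-coalition-first action $\XX$-model with the same states and labeling such that $\AEF_C=\nei_C$ for every $C$.
\end{theorem}

\section{Control structures and control models}
\label{sec:control}

\subsection{Control structures}
\label{sec:structures}

A control structure describes what the agents can do at one state.

\begin{definition}[Control structures]
A \emph{control structure} is a pair $(V,\ctl)$, where $V$ is a nonempty set of states and $\ctl:V\times V\to\mathcal P(\AG)$ is symmetric and satisfies $\ctl(v,v)=\emptyset$. The members of $\ctl(u,v)$ \emph{control} the pair $\{u,v\}$. An agent is \emph{active} if she controls some pair.

A subset of $V$ is \emph{$a$-free} if $a$ controls no pair in it. An \emph{$a$-choice} is a maximal $a$-free set. A \emph{profile} is a family $(S_a)_{a\in\AG}$ in which every $S_a$ is an $a$-choice. A \emph{$C$-power} is a nonempty set of the form $V\cap\bigcap_{a\in C}S_a$, where every $S_a$ is an $a$-choice.

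The structure is:
\begin{itemize}
\item \emph{exclusive} if every pair has at most one controller;
\item \emph{deterministic} if every pair of distinct states has at least one controller;
\item \emph{independent} if every profile has a nonempty intersection.
\end{itemize}
\end{definition}

We regard a nonempty subset of $V$ as a control structure by restricting $\ctl$. Two observations will be used throughout. By Zorn's lemma, every $a$-free set extends to an $a$-choice. If $S$ is an $a$-choice and $v\notin S$, then $a\in\ctl(u,v)$ for some $u\in S$.

\begin{example}\label{ex:board}
Let $V$ be an $n\times n$ board. Agent $b$ controls the pairs of distinct squares in a common row or column, and agent $a$ controls the other pairs of distinct squares. The $a$-choices are the \emph{lines}, that is, the rows and columns. The $b$-choices are the \emph{transversals}, that is, the sets with exactly one square in every line. This structure is exclusive, deterministic and independent.
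\end{example}

\subsection{Control models}

\begin{definition}[Control models]
A single-coalition-first neighborhood model is a \emph{control model} if, for every $s$ with $V_s\neq\emptyset$, there is a control structure on $V_s$ whose $a$-choices are exactly the members of $\nei_a(s)$, for every agent $a$. The model is \emph{exclusive} if all these structures are.
\end{definition}

The structure at $s$ is unique, since $a$ controls a pair exactly when no member of $\nei_a(s)$ includes it. Its $C$-powers are the members of $\nei_C(s)$. Conversely, any assignment of control structures to nonempty sets of successors gives a control model.

\begin{fact}\label{fact:local}
A control model is serial if and only if no $V_s$ is empty. It is independent if and only if all its control structures are, and likewise for determinism.
\end{fact}

\begin{proof}
Every successor lies in a $C$-power for every $C$, which gives the first claim. If the model is independent, we intersect the members of a profile one at a time and never reach the empty set. Conversely, choices for the members of two disjoint coalitions extend to a profile. Finally, two distinct states lie in a common $\AG$-power exactly when nobody controls their pair.
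\end{proof}

\paragraph{Remarks}
The clear neighborhood models of \cite{CJ25}, in which every $\nei_a(s)$ is a partition, are control models. They are usually not exclusive. An exclusive, deterministic and independent structure with two agents is a graph whose maximal cliques meet all its maximal stable sets. Such graphs are called \emph{CIS graphs} \cite{ABG18}, and Example~\ref{ex:board} is a standard one.

\section{Rainbow triangles in independent and deterministic control structures}
\label{sec:rainbow}

\subsection{Rainbow triangles force shared control}

Given a set $T$ of states, we first let every agent commit herself as far as she can without excluding any member of $T$.

\begin{lemma}[Localization]\label{lem:local}
Let $(V,\ctl)$ be independent and $T\subseteq V$. There is a set $L$ with $T\subseteq L\subseteq V$ such that:
\begin{enumerate}
\item if $J_e$ is an $e$-free subset of $L$ for every $e\in\AG$, then there is $v\in L$ such that $J_e\cup\{v\}$ is $e$-free for every $e$;
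\item if $u,v\in L$ and $e\in\ctl(u,v)$, then $e\in\ctl(u,t)$ for some $t\in T$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every agent $e$, let
\[
P_e=\{u\in V\mid e\notin\ctl(u,t)\text{ for all }t\in T\},
\]
and let $I_e$ be a maximal $e$-free subset of $P_e$. Put
\[
L=\{u\in V\mid I_e\cup\{u\}\text{ is $e$-free for every }e\}.
\]
As $I_e\subseteq P_e$, we have $T\subseteq L$.

(1) The set $I_e\cup J_e$ is $e$-free, because $J_e\subseteq L$. Extend it to an $e$-choice $S_e$. By independence, some $v$ lies in all $S_e$. Then every $I_e\cup J_e\cup\{v\}$ is $e$-free, and in particular $v\in L$.

(2) Suppose there is no such $t$. Then $u\in P_e$, and $I_e\cup\{u\}$ is $e$-free. By maximality, $u\in I_e$. Since $v\in L$, we get $e\notin\ctl(u,v)$, a contradiction.
\end{proof}

\begin{definition}[Rainbow triangles]
Let $a,b,c$ be distinct agents. States $x,y,z$ form a \emph{rainbow triangle} for $a,b,c$ if $\ctl(y,z)=\{a\}$, $\ctl(z,x)=\{b\}$ and $\ctl(x,y)=\{c\}$.
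\end{definition}

\begin{theorem}\label{thm:rainbow}
Let $(V,\ctl)$ be independent and deterministic, and let $x,y,z$ form a rainbow triangle for $a,b,c$. Then at least one of the following holds:
\begin{enumerate}
\item $\ctl(w,w')=\{a,b,c\}$ for some states $w,w'$;
\item $\ctl(v,t)$ is a two-element subset of $\{a,b,c\}$ for some state $v$ and some $t\in\{x,y,z\}$.
\end{enumerate}
Hence an exclusive, deterministic and independent control structure has no rainbow triangle.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:local} to $T=\{x,y,z\}$. If $e$ controls a pair in $L$, then two applications of part (2) show that $e$ controls a pair in $T$. So every pair of distinct states of $L$ has a nonempty set of controllers included in $\{a,b,c\}$. When we use part (1), we take $J_e=\emptyset$ for all other agents.

Let $w\in L$ be given by part (1) for
\[
J_a=\{x,y\},\qquad J_b=\{y,z\},\qquad J_c=\{z,x\}.
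\]
These three sets rule out $w=z$, $w=x$ and $w=y$, respectively. Each state of $T$ lies in two of the sets, so only the third agent can control its pair with $w$. Thus
\[
\ctl(w,x)=\{b\},\qquad \ctl(w,y)=\{c\},\qquad \ctl(w,z)=\{a\}.
\]
In the same way, $J_a=\{x,z\}$, $J_b=\{x,y\}$ and $J_c=\{y,z\}$ give $w'\in L\setminus T$ with
\[
\ctl(w',x)=\{c\},\qquad \ctl(w',y)=\{a\},\qquad \ctl(w',z)=\{b\}.
\]

Assume (1) fails. Everything obtained so far is invariant under rotating $(x,y,z)$ and $(a,b,c)$ together. So we may assume $c\notin\ctl(w,w')$. Then the sets
\[
J_a=\{x,y,w\},\qquad J_b=\{x,y,w'\},\qquad J_c=\{z,w,w'\}
\]
are free for their respective agents. Let $v\in L$ be given by part (1) for them. The set $J_a$ rules out $v\in\{z,w'\}$, the set $J_b$ rules out $v=w$, and $J_c$ rules out $v\in\{x,y\}$. As before,
\[
\ctl(v,x)=\ctl(v,y)=\{c\},\qquad \ctl(v,w)=\{b\},\qquad \ctl(v,w')=\{a\}.
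\]
By part (2) of the lemma, each of $a$ and $b$ controls a pair consisting of $v$ and a state of $T$. That state must be $z$. Since $z\in J_c$, we conclude that $\ctl(v,z)=\{a,b\}$.
\end{proof}

\paragraph{Remarks}
For finite $V$, the last sentence of the theorem is the result of Liu and Tang \cite{LT26}. Forcing further states such as $w$ and $w'$ from a rainbow triangle is an old approach to the conjecture \cite{ABG18}. Lemma~\ref{lem:local}(1) is a version of the known closure of CIS graphs under neighborhoods and non-neighborhoods; see \cite{TYZ26}. Part (2) allows us to do without induction on the number of states.

\subsection{Limits of the theorem}

Sharing between two agents is enough to admit a rainbow triangle.

\begin{example}\label{ex:six}
Let $V=\{x,y,z,w,w',v\}$. Agent $a$ controls the pairs between $\{y,w,v\}$ and $\{z,w'\}$. Agent $b$ controls those between $\{z,w\}$ and $\{x,w',v\}$. Agent $c$ controls $xy$, $xv$, $yv$, $xw'$ and $yw$. The choices are:
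\[
\begin{array}{ll}
a: & \{x,y,w,v\},\ \{x,z,w'\};\\
b: & \{y,z,w\},\ \{x,y,w',v\};\\
c: & \{x,z,w\},\ \{y,z,w'\},\ \{z,w,w',v\}.
\end{array}
\]
Each of the twelve profiles intersects in one state, and $x,y,z$ form a rainbow triangle. Only $ww'$ and $vz$ have more than one controller, and both are controlled by exactly $a$ and $b$.
\end{example}

It also matters that \emph{all} maximal free sets are choices.

\begin{example}\label{ex:weak}
Take two $3\times3$ boards $R$ and $R'$ with one common square $x$. Let the powers of $a$ be $R$ and $R'$. Let those of $b$ be the unions of a line of $R$ and a line of $R'$ that both contain $x$ or both avoid it. Define those of $c$ in the same way from transversals. Any three powers, one for each agent, intersect in one state. So these are the neighborhoods at a state of an independent and deterministic single-coalition-first model.

For every pair of distinct states, exactly one agent has no power including it. Within a board, this is $c$ for collinear squares and $b$ otherwise. Between $R\setminus\{x\}$ and $R'\setminus\{x\}$ it is $a$ alone, since every square other than $x$ lies on a line and on a transversal avoiding $x$. Yet $x$, a square of $R$ collinear with $x$, and a square of $R'$ not collinear with $x$ form a rainbow triangle.
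\end{example}

One might expect larger patterns to force more and more agents to share control. They do not.

\begin{theorem}\label{thm:three}
Every finite exclusive and deterministic control structure is a restriction of a finite independent and deterministic control structure in which every pair has at most three controllers.
\end{theorem}

\begin{proof}
Let the given structure be on $T=\{1,\dots,n\}$, and write $c(i,j)$ for the controller of $\{i,j\}$. We may assume $n\geq2$. Consider the following turn-based game.
\begin{itemize}
\item In the first phase, $1$ is the initial candidate. For $j=2,\dots,n$ in turn, if $i$ is the current candidate, agent $c(i,j)$ makes one of $i,j$ the candidate and eliminates the other. The last candidate is the \emph{champion}.
\item In the second phase, let $x$ be the champion. For $j\in T\setminus\{x\}$ in increasing order, agent $c(x,j)$ either \emph{confirms} $x$ against $j$ or \emph{objects}. An objection ends the game.
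\end{itemize}
Every move is thus a move \emph{for} one state \emph{against} another, where an objection counts as a move for $j$ against $x$. Let $W$ be the set of plays ending with an objection, and let $V$ be the disjoint union of $T$ and $W$. For a play $p$, let $\hat p$ be $p$ if $p\in W$, and the champion of $p$ otherwise.

For distinct $x,j\in T$, put
\begin{align*}
Z_{xj}&=\{x\}\cup\{p\in W\mid p\text{ confirms $x$ against }j\},\\
B_{xj}&=\{j\}\cup\{p\in W\mid p\text{ contains a move for $j$ against }x\}.
\end{align*}
These sets are disjoint, and $Z_{jx}\subseteq B_{xj}$. For distinct $u,v\in V$, let $\ctl(u,v)$ consist of:
\begin{enumerate}[label=(\alph*)]
\item the agent who moves where $u$ and $v$ part, if $u,v\in W$;
\item every $c(x,j)$ such that one of $u,v$ is in $Z_{xj}$ and the other is in $B_{xj}$.
\end{enumerate}
On $T$, this is the given structure. A play in $W$ contains a move against every state of $T$, so $V$ is deterministic.

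We count controllers. A play contains at most one move against its champion. Against any other state, it contains the eliminating move and at most one confirmation of the champion. If $x\in T$ and $p\in W$, every controller of $\{x,p\}$ makes a move against $x$ in $p$, so there are at most two.

Now let $p,q\in W$ be distinct, with champions $x\leq x'$, respectively. An agent given by (b) makes a move against $x$ in $q$ or against $x'$ in $p$. If $x=x'$, there are two such moves. If $x<x'$, all moves against $x'$ in $p$ are for $x$, so the only possible agents are $c(x,x')$ and the one who eliminates $x$ in $q$. With (a), this gives at most three controllers.

It remains to show independence. Let $S$ be an $a$-choice of $V$. Say that $S$ \emph{backs} $x$ against $j$ if $c(x,j)=a$ and $S$ meets $Z_{xj}$. In that case $S\cap B_{xj}=\emptyset$, so $S$ does not back $j$ against $x$. Define a strategy $f$ for $a$ at a position concerning $\{x,j\}$ as follows.
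\begin{itemize}
\item If $S$ backs one of the two against the other, move for that one.
\item Otherwise, in the first phase, make the move of the plays in $S\cap W$ that pass through this position. They agree by (a). If there are none, move arbitrarily.
\item Otherwise, in the second phase, object.
\end{itemize}
Every $q\in S\cap W$ follows $f$. For the first clause, this is because $q\notin B_{xj}$ when $S$ backs $x$ against $j$. For the third, a confirmation in $q$ would make $S$ back the champion.

We claim that $\hat p\in S$ for every play $p$ following $f$. Let $v\in S$. Clause (a) does not put $a$ in $\ctl(\hat p,v)$, since two plays following $f$ do not part at a move of $a$. For clause (b), let $c(x,j)=a$. If $\hat p\in Z_{xj}$, then $p$ confirms $x$ against $j$. So $S$ backs $x$ against $j$, and $v\notin B_{xj}$. If $\hat p\in B_{xj}$, then $p$ contains a move for $j$ against $x$. So $S$ does not back $x$ against $j$, and $v\notin Z_{xj}$. Hence $S\cup\{\hat p\}$ is $a$-free, and the claim follows by maximality.

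Given a profile, let $p$ be the play that follows the strategies obtained in this way for all agents. Then $\hat p$ lies in every member of the profile.
\end{proof}

\section{Representation of exclusive, deterministic and independent control structures by game trees}
\label{sec:trees}

In this section, a \emph{coloring} is an exclusive and deterministic control structure. We write $c(u,v)$ for the controller of two distinct states. We say that $v$ \emph{sees} a set $M$ in $a$ if $v\notin M$ and $c(v,u)=a$ for all $u\in M$.

\subsection{Some facts about modules}

\begin{definition}[Modules]
A nonempty set $M$ of states of a coloring is a \emph{module} if every state outside $M$ sees $M$ in some agent. Two sets \emph{overlap} if they intersect and neither includes the other. A module is \emph{strong} if it overlaps no module.

The singletons and the set of all states are the \emph{trivial} modules. A coloring is \emph{prime} if it has no other modules, and \emph{monochromatic} if it has at most one active agent.
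\end{definition}

The following are modules: a nonempty intersection of modules, the union of two intersecting modules, the union of a nonempty chain of modules, and a module of a module. All pairs between two disjoint modules have the same controller. So a partition of a module into modules carries a \emph{quotient} coloring.

A profile \emph{reaches} a module if every member of the profile meets it.

\begin{fact}\label{fact:module}
Let $M$ be a module of a coloring $V$, and let $Q$ be the quotient coloring of a partition of $M$ into modules.
\begin{enumerate}
\item If an $a$-choice $S$ of $V$ meets $M$, then the members of $Q$ met by $S$ form an $a$-choice of $Q$. In particular, $S\cap M$ is an $a$-choice of $M$.
\item Any two modules reached by the same profile intersect.
\item If $V$ is independent, then so is $Q$. In particular, so is $M$.
\end{enumerate}
\end{fact}

\begin{proof}
The particular cases come from the partition into singletons.

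(1) The set $Z$ of members met by $S$ is $a$-free. Suppose $K\in Q\setminus Z$ and $Z\cup\{K\}$ is $a$-free. Take $v\in K$. Agent $a$ controls no pair between $v$ and $S\cap M$. A state in $S\setminus M$ does not see $M$ in $a$, because $S$ meets $M$. So $v\in S$, a contradiction.

(2) If two modules are disjoint, a choice of the agent who controls the pairs between them cannot meet both.

(3) Let $(Z_a)$ be a profile of $Q$. For every $a$, pick one state in each member of $Z_a$, and extend this $a$-free set to an $a$-choice $S_a$ of $V$. By (1), the members of $Q$ met by $S_a$ are exactly those in $Z_a$. Let $v$ lie in all $S_a$. Both $\{v\}$ and $M$ are reached, so $v\in M$ by (2). The member of $Q$ containing $v$ lies in all $Z_a$.
\end{proof}

\subsection{Game trees}

We identify a moment with the set of outcomes that are still possible at it. Larger moments are earlier.

\begin{definition}[Game trees]
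A \emph{game tree} on a nonempty set $V$ is a family of subsets of $V$, called \emph{moments}. Every moment comes with a partition into at least two \emph{cells}, and with a coloring on its set of cells, called its \emph{stage}. We require:
\begin{enumerate}[label=(T\arabic*)]
\item if two distinct moments intersect, one of them is included in a cell of the other;
\item any two distinct elements $u,v$ of $V$ lie in different cells of some moment.
\end{enumerate}
By (T1), the moment in (T2) is unique. We denote it by $M(u,v)$. The tree \emph{induces} the coloring in which $c(u,v)$ is the controller of the cells of $u$ and $v$ in the stage of $M(u,v)$.

The tree is:
\begin{itemize}
\item \emph{bilateral} if every stage is independent and has at most two active agents;
\item \emph{complete} if every nonempty chain of moments has a nonempty intersection;
\item \emph{regress-free} if, for every sequence $M_0\subsetneq M_1\subsetneq\cdots$ of moments, only finitely many agents are active in the stages of these moments.
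\end{itemize}
\end{definition}

Moments and cells are modules of the induced coloring. Indeed, let $M$ be a moment, $u\in M$ and $v\notin M$. By (T1), $M$ is included in a cell of $M(u,v)$, so $v$ sees $M$ in $c(u,v)$. Also, a state of $M$ sees each other cell of $M$ in one agent.

The induced coloring describes the powers that the agents have in the tree. A \emph{strategy} $f$ of $a$ assigns to every moment an $a$-choice of its stage. Let $\out(f)$ be the set of all $v$ such that, for every moment $M$ containing $v$, the cell of $v$ belongs to $f(M)$.

\begin{fact}
The $a$-choices of the induced coloring are exactly the maximal sets of the form $\out(f)$, where $f$ is a strategy of $a$.
\end{fact}

\begin{proof}
Every $\out(f)$ is $a$-free. Conversely, at every moment, the cells met by an $a$-free set $S$ form an $a$-free set of the stage. Extending these sets to choices gives $f$ with $S\subseteq\out(f)$.
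\end{proof}

\subsection{From game trees to independent control structures}

\begin{theorem}\label{thm:suff}
If a game tree is complete and regress-free and all its stages are independent, then the induced coloring is independent.
\end{theorem}

\begin{proof}
Fix a profile $(S_a)$, and let $\mathcal C$ be the set of moments that it reaches. By Fact~\ref{fact:module}(2) and (T1), $\mathcal C$ is a chain. By Fact~\ref{fact:module}(1) and the independence of the stages, every $M\in\mathcal C$ has a reached cell $K_M$. If $M'\subsetneq M$ are in $\mathcal C$, then $M'$ meets $K_M$, so $M'\subseteq K_M$. Put
\[
R=V\cap\bigcap_{M\in\mathcal C}K_M .
\]

First, we show that $R$ is a reached module. If $\mathcal C$ is empty, $R=V$. If $\mathcal C$ has a least member $M$, then $R=K_M$. Otherwise $R=\bigcap\mathcal C$, which is nonempty by completeness. So $R$ is a module. Fix $w\in R$.

Suppose $S_a$ misses $R$. Then $c(v,w)=a$ for some $v\in S_a$. As $v\notin R$, there is $M\in\mathcal C$ with $v\notin K_M$. Then $v$ sees $K_M$ in $a$, although $S_a$ meets $K_M$. This is impossible.

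Second, we show $R=\{w\}$, which puts $w$ in every $S_a$. Assume otherwise. For $v\in R\setminus\{w\}$, write $M_v$ for $M(v,w)$. These moments contain $w$, so they form a chain. None of them is in $\mathcal C$, since $R$ meets two cells of each. We obtain a contradiction by finding one that is reached.

There is $v_0\in R\setminus\{w\}$ such that the set $A$ of agents active at the moments $M_v\supsetneq M_{v_0}$ is finite. Otherwise, we could repeatedly pass to a larger moment with a new active agent, and the tree would not be regress-free.

Let $a\notin A$, and suppose $S_a$ misses $M_{v_0}$. Then $w\notin S_a$. Since $S_a\cap R$ is an $a$-choice of $R$, there is $v\in S_a\cap R$ with $c(v,w)=a$. As $v\notin M_{v_0}$, we have $M_v\supsetneq M_{v_0}$, and so $a\in A$. This contradiction shows that $S_a$ meets $M_{v_0}$.

For every $a\in A$, pick $v_a\in S_a\cap R$. Take the largest among $M_{v_0}$ and the finitely many $M_{v_a}$ with $v_a\neq w$. It meets every $S_a$, so it is reached.
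\end{proof}

\subsection{From independent control structures to game trees}

The next lemma is the modular decomposition of a coloring. It goes back to Gallai \cite{Gal67}; for infinite structures, see \cite{HR94,CD08}. We include a proof of the form that we need.

\begin{lemma}\label{lem:canonical}
Every coloring is induced by a game tree whose moments are strong modules and whose stages are monochromatic or prime.
\end{lemma}

\begin{proof}
The strong modules containing a given state form a chain. The union of a nonempty chain of strong modules is strong, and so is its intersection if that is nonempty. In either case, a module overlapping the result would overlap a member of the chain.

So for distinct $u,v$, there is a least strong module $M$ containing both. Take all these sets as moments. For $w\in M$, let the cell of $w$ be the union of the strong modules that contain $w$ and are properly included in $M$. None of them contains both $u$ and $v$, so neither does their union. Hence the cells are the maximal strong modules properly included in $M$. They partition $M$ and separate $u$ from $v$. Let the stage $Q$ be the quotient coloring. Conditions (T1) and (T2) hold, and the tree induces the given coloring.

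All strong modules of $Q$ are trivial. To see this, let $U$ be the union of the cells in a strong module of $Q$. Since $M$ and its cells are strong, a module overlapping $U$ would be a union of cells of $M$, and would give an overlap in $Q$. So $U$ is strong. Then $U$ is a cell or $M$.

We claim that if modules $N,N'$ of $Q$ overlap, then $U=N\cup N'$ is monochromatic. Let an element of $N'\setminus N$ see $N$ in $a$. Then every element of $N\setminus N'$ sees $N'$ in $a$. So the graph on $U$ formed by the pairs not controlled by $a$ is disconnected. Let $K$ be one of its components. It is a module of $U$, hence of $Q$.

Suppose a module $P$ of $Q$ overlaps $K$. Since $K$ is connected, there are $r\in K\cap P$ and $r'\in K\setminus P$ with $c(r,r')=b\neq a$. Now $r'$ sees $P$ in $b$ and $U\setminus K$ in $a$, so $P\cap U\subseteq K$. Take $p\in P\setminus K$ and $k\in U\setminus K$. Then $p\notin U$, so $c(p,k)=c(p,r')=b$. Also $k\notin P$, so $c(k,p)=c(k,r)=a$. This is a contradiction. Thus every component is strong, and therefore a singleton. The claim follows.

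Finally, suppose $Q$ has a nontrivial module. It is not strong, so by the claim it is monochromatic. By Zorn's lemma, it extends to a maximal monochromatic module $N$. If $N\neq Q$, then $N$ is overlapped by a module, and the claim contradicts maximality. So $Q$ is monochromatic.
\end{proof}

\begin{theorem}[Gallai \cite{Gal67}; see also \cite{GS04}]\label{thm:gallai}
A finite coloring with at least two states and no rainbow triangle has a partition into at least two modules whose quotient has at most two active agents.
\end{theorem}

\begin{lemma}\label{lem:prime}
A prime coloring of any cardinality with no rainbow triangle has at most two active agents.
\end{lemma}

\begin{proof}
Suppose the pairs $e_1,e_2,e_3$ have three different controllers. The least module including $e_i$ is obtained in $\omega$ steps, each of which adds all states $v$ with $c(v,u)\neq c(v,u')$ for some $u,u'$ already present. By primeness, it contains every state. Each state enters it on account of finitely many others. So there is a finite set $F\supseteq e_1\cup e_2\cup e_3$ such that every module of $F$ including one of the three pairs includes all three.

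Let $F'$ be the least module of $F$ including $e_1$. Partition $F'$ by Theorem~\ref{thm:gallai}. At least one $e_i$ lies within a part. That part is a module of $F$, so it includes $e_1$. This contradicts the choice of $F'$.
\end{proof}

\begin{theorem}\label{thm:nec}
If a coloring is independent, then a game tree given for it by Lemma~\ref{lem:canonical} is bilateral, complete and regress-free.
\end{theorem}

\begin{proof}
First, the tree is bilateral. Its stages are independent by Fact~\ref{fact:module}(3). So they have no rainbow triangles by Theorem~\ref{thm:rainbow}. They are monochromatic or prime, so by Lemma~\ref{lem:prime} each has at most two active agents.

Second, the tree is complete. Let $\mathcal C$ be a nonempty chain of moments. We may assume that it has no least member. Then there are a limit ordinal $\theta$ and a strictly decreasing sequence $(M_\beta)_{\beta<\theta}$ in $\mathcal C$ such that every member of $\mathcal C$ includes some $M_\beta$.

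Fix an agent $a$. For every $\beta<\theta$, there is $u_\beta\in M_\beta\setminus M_{\beta+2}$ that sees $M_{\beta+2}$ in an agent other than $a$. Otherwise, $M_\beta\setminus M_{\beta+2}$ would be a module overlapping the strong module $M_{\beta+1}$. If $\beta<\gamma<\theta$ are even ordinals, then $u_\gamma\in M_{\beta+2}$. So the states $u_\beta$ with even $\beta$ form an $a$-free set. Extend it to an $a$-choice $S_a$, which then meets every member of $\mathcal C$.

Do this for every agent, and let $v$ lie in all $S_a$. The profile reaches $\{v\}$ and every member of $\mathcal C$. By Fact~\ref{fact:module}(2), $v\in\bigcap\mathcal C$.

Third, the tree is regress-free. We note that if $a$ is active in a stage and $K$ is one of its cells, then $a$ controls a pair of cells containing $K$. This is clear for a monochromatic stage. Any other stage is prime, and has two active agents and at least three cells. If $K$ saw all remaining cells in the other agent, they would form a nontrivial module.

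Suppose infinitely many agents are active along $M_0\subsetneq M_1\subsetneq\cdots$. Since each stage has at most two, there are indices $1\leq n_1<n_2<\cdots$ and distinct agents $a_1,a_2,\dots$ with $a_k$ active at $M_{n_k}$. The moment $M_{n_k-1}$ lies in a cell of $M_{n_k}$. So some $u_k\in M_{n_k}$ sees $M_{n_k-1}$ in $a_k$.

Let $U=\bigcup_nM_n$, and take a profile of $U$ in which the choice of $a_k$ contains $u_k$ for every $k$. Every state of $U$ lies in some $M_{n_k-1}$, so it is excluded by $a_k$. Thus the module $U$ is not independent. This contradicts Fact~\ref{fact:module}(3).
\end{proof}

Theorems~\ref{thm:suff} and~\ref{thm:nec} give the main result.

\begin{theorem}[Representation by game trees]\label{thm:main}
Let the sets of states and agents be of any cardinality. A control structure is exclusive, deterministic and independent if and only if it is induced by a bilateral, complete and regress-free game tree.
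\end{theorem}

The first two examples below show that completeness and regress-freeness cannot be omitted. The third shows that time need not be discrete. In all three, every stage has one active agent.

\begin{example}
Let $V$ consist of all infinite binary sequences except $000\cdots$. Agent $a$ controls the pairs that first differ at an even position, and $b$ controls the others. This coloring is induced by the tree of finite words, which is bilateral and regress-free. The members of $V$ with $0$ at all even positions form an $a$-choice. Those with $0$ at all odd positions form a $b$-choice. These choices are disjoint.
\end{example}

\begin{example}\label{ex:regress}
Let $V=\{0,1,2,\dots\}$ and $\AG=\{a_1,a_2,\dots\}$, and put $c(m,n)=a_n$ for $m<n$. The moments $\{0,\dots,n\}$ for $n\geq1$, with cells $\{0,\dots,n-1\}$ and $\{n\}$, form a bilateral and complete tree. The $a_n$-choices $\{n,n+1,\dots\}$ have an empty intersection.
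\end{example}

\begin{example}\label{ex:dense}
Let $\AG$ be finite, and assign an agent to every real number in any way. Let $V$ consist of the subsets of $\mathbb R$ that are well-ordered by $<$. For $v\in V$ and $t\in\mathbb R$, take as a moment the set of all $u\in V$ that agree with $v$ below $t$. At this moment, the agent assigned to $t$ decides whether $t\in u$.

Two distinct members of $V$ have a first difference, so this is a game tree. A chain of moments specifies well-ordered sets that extend one another at the end. Their union is well-ordered and lies in all moments of the chain. So the tree is complete, and the agents are independent.
\end{example}

\paragraph{Remarks}
Completeness is a form of spherical completeness, and the proof of Theorem~\ref{thm:suff} resembles fixed-point arguments for ultrametric spaces \cite{PR93}. Al\'os-Ferrer and Ritzberger \cite{AR08} determined when \emph{all} strategy profiles in a given tree have unique outcomes. Here the tree is derived from the powers, and only strategies with maximal outcome sets count. Example~\ref{ex:regress} is a version of Benardete's paradox \cite{Ben64}. Well-ordered sets of action times, as in Example~\ref{ex:dense}, were used by Stinchcombe \cite{Sti92}.

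Theorem~\ref{thm:main} does not describe the two-agent stages further. Already in the finite case, deciding their independence is coNP-complete \cite{TYZ26}.

\section{Exclusive control models determine the eight coalition logics}
\label{sec:logic}

From now on, $\AG$ is finite. We replace the game at each state of an action model by an exclusive control structure in which every coalition can ensure the same things.

\subsection{Sequential games and locks}

A \emph{sequential game} of length $\theta$, an ordinal, assigns a control structure $F_h$ to every history $h$ of length less than $\theta$. Here a \emph{history} is a sequence $x$ of length at most $\theta$ such that every entry $x_\beta$ is a state of $F_{x|\beta}$, where $x|\beta$ is the initial segment of length $\beta$. The histories of length $\theta$ are the \emph{plays}.

The plays form a control structure: if $x$ and $y$ first differ at $\beta$, their controllers are those of $x_\beta$ and $y_\beta$ in $F_{x|\beta}$. It is exclusive if all $F_h$ are, and deterministic if all $F_h$ are. Given sets $g(h)\subseteq F_h$, let $[g]$ be the set of plays $x$ with $x_\beta\in g(x|\beta)$ for all $\beta<\theta$.

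\begin{lemma}\label{lem:seq}
Suppose $F_h$ is independent for every nonempty history $h$ of length less than $\theta$. Then the $C$-powers of the sequential game are exactly the sets $[g]$ such that every $g(h)$ is a $C$-power of $F_h$. If all $F_h$ are independent, then so is the game.
\end{lemma}

\begin{proof}
We first show that the $a$-choices are the sets $[f]$ in which every $f(h)$ is an $a$-choice. Such a set is $a$-free. Every $a$-free set of plays is included in one, since its continuations at any history form an $a$-free set. For maximality, let $x\notin[f]$, and let $\beta$ be least with $x_\beta\notin f(x|\beta)$. There is $m\in f(x|\beta)$ such that $a$ controls $\{m,x_\beta\}$. Continue $x|\beta$ by $m$, and then according to $f$. This gives $y\in[f]$ with $a\in\ctl(x,y)$.

The intersection of such sets $[f_a]$ for $a\in C$ is $[g]$, where $g(h)=F_h\cap\bigcap_{a\in C}f_a(h)$. By assumption, $g(h)\neq\emptyset$ for all nonempty $h$. So $[g]$ is nonempty exactly when all $g(h)$ are. Both claims follow.
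\end{proof}

\begin{definition}[Locks]
Let $C$ be a nonempty coalition and $K$ a nonempty set. A \emph{$(C,K)$-lock} is an exclusive, deterministic and independent control structure whose states carry \emph{tags} from $K$, such that for every coalition $D$:
\begin{itemize}
\item if $C\subseteq D$, then for every $k\in K$, some $D$-power carries only the tag $k$;
\item if $C\not\subseteq D$, then every $D$-power carries all tags in $K$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:lock}
For all nonempty $C$ and $K$, there is a $(C,K)$-lock.
\end{lemma}

\begin{proof}
First, let $K=\{0,1\}$. We use induction on the size of $C$. If $C=\{a\}$, take two states with different tags, and let $a$ control their pair.

If $C=\{a,b\}$, take the $4\times4$ board of Example~\ref{ex:board} with the tags
\[
\begin{pmatrix}0&0&0&1\\0&0&0&1\\1&1&1&0\\1&1&1&0\end{pmatrix}.
\]
Together, $a$ and $b$ can select any square. Every line carries both tags. So does every transversal: it uses one of the first three columns in one of the upper two rows, and also in one of the lower two.

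If $C$ has at least three members, take distinct $a,b\in C$ and a sequential game of length two. The first round is the lock just constructed for $\{a,b\}$. After tag $0$ comes a lock for $C\setminus\{a\}$, and after tag $1$ a lock for $C\setminus\{b\}$. A play carries the tag of its second move.

We apply Lemma~\ref{lem:seq}. If $C\subseteq D$, then $D$ can force either tag in the second round. If $D$ misses a member of $C\setminus\{a,b\}$, all its powers in the second round carry both tags. If $a\notin D$, every $D$-power in the first round contains a move with tag $1$. After that move, $D$ cannot exclude either tag, since $a\in C\setminus\{b\}$. The case $b\notin D$ is symmetric.

For general $K$, write $K=\{k_\beta\mid\beta\leq\theta\}$ for an ordinal $\theta$. Play a $(C,\{0,1\})$-lock for $\theta$ rounds. A play carries $k_\beta$ if its first move with tag $1$ is in round $\beta$, and $k_\theta$ if there is no such move. By Lemma~\ref{lem:seq}, a coalition including $C$ can force any sequence of the tags $0$ and $1$, and any other coalition can exclude none.
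\end{proof}

\subsection{Simulation of action models by exclusive control models}

\begin{lemma}\label{lem:sim}
Let $\XX\in\ES$, and let $s$ be a state of a grand-coalition-first action $\XX$-model such that $O=\out_\emptyset(s,\emptyset)$ is nonempty. There are an exclusive control structure $F$ and a map $\lambda:F\to O$ such that, for every coalition $D$:
\begin{enumerate}
\item for every $Y\in\AEF_D(s)$, there is a $D$-power $P$ of $F$ with $\lambda[P]\subseteq Y$;
\item for every $D$-power $P$ of $F$, there is $Y\in\AEF_D(s)$ with $Y\subseteq\lambda[P]$.
\end{enumerate}
Moreover, $F$ is independent if $\mathtt I$ occurs in $\XX$, and deterministic if $\mathtt D$ occurs in $\XX$.
\end{lemma}

\begin{proof}
In both cases below, $F$ is a sequential game, and we describe its powers by Lemma~\ref{lem:seq}. A set with no controlled pairs is called \emph{uncontrolled}. Its only power is the whole set.

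\emph{Case 1: the model is independent.}
Let $A_a$ be the set of actions available to $a$ at $s$. The first round is an $(\AG,\Pi)$-lock, where $\Pi$ is the set of linear orders of $\AG$. Then the agents move one at a time, in the order given by the tag. The round of $a$ is the set $A_a$, with all pairs of distinct actions controlled by $a$. This yields $\sigma\in\AC^\AG$, which is available by Fact~\ref{fact:action}(3). The last round is the uncontrolled set $\out_\AG(s,\sigma)$, and $\lambda$ returns the last move. The game is exclusive and independent. It is deterministic if the model is.

For (1), let $Y=\out_D(s,\sigma_D)$. The members of $D$ make any choices in the lock, and always select their actions from $\sigma_D$.

For (2), let $P=[g]$. The power chosen by $g$ in the lock contains a move whose tag puts all members of $D$ before all other agents. For $D\neq\AG$, this holds because all tags occur. For $D=\AG$, any tag will do. After this move, $g$ determines an available joint action $\sigma_D$, and places no restriction on the later rounds. So $\out_D(s,\sigma_D)\subseteq\lambda[P]$.

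\emph{Case 2: the model is not independent.}
Then there are at least two agents. Let
\[
K=\{(C,Y)\mid \emptyset\neq C\subseteq\AG\text{ and }Y\in\AEF_C(s)\}.
\]
The first round is a structure on $\AG\times K\times\{0,1\}$. Call $\{a\}\times\{k\}\times\{0,1\}$ a \emph{block} with \emph{owner} $a$ and tag $k$, and order the blocks linearly. The pair within a block is controlled by one agent other than its owner. A pair of states in different blocks is controlled by the owner of the earlier block if their last coordinates agree, and by the owner of the later block otherwise.

This structure is exclusive and deterministic. Every state outside a block forms, with one state of the block, a pair controlled by the owner of that block. So every block is a choice of its owner.

After a move with tag $(C,Y)$, the second round is a $(C,\{0,1\})$-lock. Put $Z=Y$ after tag $1$, and $Z=O$ after tag $0$. If the model is deterministic, the third round is an $(\AG,Z)$-lock, and $\lambda$ returns the tag of the last move. Otherwise, the third round is the uncontrolled set $Z$, and $\lambda$ returns the last move. The game is exclusive, and it is deterministic if the model is.

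Claim (1) is trivial for $D=\emptyset$. Otherwise, one member of $D$ chooses her block with tag $(D,Y)$, and the other members make choices containing a fixed state of that block. This gives a $D$-power within the block. In the second round, $D$ forces tag $1$.

For (2), let $P=[g]$. Suppose the model is deterministic and $D=\AG$. Then every singleton included in $O$ belongs to $\AEF_\AG(s)$, and $\lambda[P]$ includes one.

In the remaining cases, $D$ cannot exclude any member of $Z$ in the third round. Take a first move allowed by $g$, with tag $(C,Y)$. If $C\not\subseteq D$, tag $0$ is possible in the second round, so $\lambda[P]=O$. This set includes a member of $\AEF_D(s)$ by Fact~\ref{fact:action}(1). If $C\subseteq D$, then $Y\subseteq\lambda[P]$ whichever tag occurs. By Fact~\ref{fact:action}(2), $Y$ includes a member of $\AEF_D(s)$.
\end{proof}

\begin{theorem}\label{thm:logic}
Let $\AG$ be finite. For all $\XX\in\ES$ and $\phi\in\Phi$, the following are equivalent:
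\begin{enumerate}
\item $\phi$ is valid in the grand-coalition-first action $\XX$-models;
\item $\phi$ is valid in the control $\XX$-models;
\item $\phi$ is valid in the exclusive control $\XX$-models.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:CJ} shows that (1) implies (2), and (2) clearly implies (3).

Assume (3), and take a grand-coalition-first action $\XX$-model with state set $\ST$. For every $s$ with a successor, let $F_s$ and $\lambda_s$ be given by Lemma~\ref{lem:sim}. For every other $s$, let $F_s=\emptyset$. Let $\ST'$ be the disjoint union of $\ST$ and all sets $\{s\}\times F_s$. Define a surjection $\pi:\ST'\to\ST$ by $\pi(s)=s$ and $\pi(s,v)=\lambda_s(v)$.

If $\pi(t)=s$, give $t$ the label of $s$ and the successor set $\{s\}\times F_s$, with the control structure of $F_s$ if this set is nonempty. By Fact~\ref{fact:local}, we obtain an exclusive control $\XX$-model. By Lemma~\ref{lem:sim}, for all $t\in\ST'$, $C\subseteq\AG$ and $U\subseteq\ST$,
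\[
\pi^{-1}[U]\text{ includes a member of }\nei_C(t)
\iff
U\text{ includes a member of }\AEF_C(\pi(t)).
\]
If $\pi(t)$ has no successors, both sides are false. By induction on formulas, $t$ and $\pi(t)$ satisfy the same formulas. Since $\pi$ is surjective, $\phi$ is true at every state of the action model.
\end{proof}

\paragraph{Remarks}
The operation $\pi^{-1}$ commutes with the coalition operators, with complements, and with arbitrary unions and intersections. So it preserves the ordinal approximations of least and greatest fixed points. Theorem~\ref{thm:logic} therefore also holds for the extension of $\Phi$ by these fixed points, which is the alternating-time $\mu$-calculus of \cite{AHK02}.

A selection that only the grand coalition can steer is a familiar device in representation proofs. Pauly \cite{Pau02} obtains it by modular addition of numbers that the agents choose simultaneously. Locks achieve the same effect with exclusive control.

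\section{Conclusion}
\label{sec:conclusion}

When the choices of the agents are the maximal sets permitted by their control over pairs, exclusiveness, determinism and independence together imply a temporal order of decisions. The resulting structures are exactly those induced by bilateral, complete and regress-free game trees, whatever the numbers of states and agents. Coalition logic does not detect this order: for finitely many agents, exclusive control models have the same validities as the seven kinds of models in \cite{CJ25}.

We leave two questions open. First, with one controller per pair, rainbow triangles are forbidden, and with three, every finite exclusive and deterministic pattern can occur. Example~\ref{ex:six} shows that two controllers suffice for a rainbow triangle, but we do not know whether they suffice in Theorem~\ref{thm:three}. Second, our simulation preserves what coalitions can ensure, and it need not preserve their actual powers. The logic of exclusive control models in a language that describes actual powers remains to be determined.

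\end{document}
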